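# ON THE SCALING FACTORS OF THE MULTIDIRECTIONAL SEARCH ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the expansion factors $\mu$ and contraction factors $\theta$ for which Torczon's multidirectional search algorithm converges. In each dimension $n\ge2$, a stationary limit point is guaranteed for all continuously differentiable functions with compact level sets if and only if $\mu$ and $\theta$ are integer powers of one rational number. For every other pair of real factors we construct a $C^\infty$ function whose gradient has norm one at every iterate. The pairs that fail include rational ones, such as $\mu=3$, $\theta=\frac12$, which the original convergence theorem admits. Finally, we show that the restriction disappears for quasiconvex functions, where all real factors give convergence.

**Key words.** direct search methods, multidirectional search, simple decrease, convergence analysis, unit equations

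**AMS subject classifications.** 90C56, 65K05, 11D61

## 1. Introduction.

The multidirectional search algorithm [14] addresses the problem

$$\min_{\mathbf x\in\mathbb R^n} f(\mathbf x)$$

by moving a simplex of fixed shape. It has two parameters, an expansion factor $\mu>1$ and a contraction factor $\theta\in(0,1)$. We ask exactly which pairs $(\mu,\theta)$ make it a convergent method.

Call $(\mu,\theta)$ a *grid pair* if both factors are integer powers of a single rational number. The usual choice $(2,\frac12)$ is a grid pair. For such pairs, a simplex whose size is bounded above and away from zero moves on a grid, and convergence follows. Without a grid it is not evident that anything goes wrong, since the algorithm is completely prescribed and never accepts a point that it has once rejected. We will show that it nevertheless fails, already in the plane, for *every* pair that is not a grid pair.

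We review earlier work in §2 and describe the algorithm in §3. The counterexamples are developed in §§4, 5, and 6. We first construct arbitrarily long walks on a bounded interval that obey the rules of the algorithm. We then lay these walks along the sides of a hexagon and fit a smooth function to them. In §7 we prove that no such example is quasiconvex or one-dimensional.

## 2. Grids and simple decrease.

Torczon [14, Theorem 5.1] states that the best vertices have a stationary limit point whenever $\mu$ and $\theta$ are rational. The grid is constructed in [14, Proposition 5.5]. That construction does not cover all rational pairs: the numbers $3^i2^{-j}$ in $[1,2]$ have no common denominator. Her later theory of pattern search [15] requires the factors to be powers of one rational number, which repairs the argument, and this requirement has become standard [2], [10]. The known ways to avoid it change the algorithm, for instance by demanding sufficient decrease [10], [11].

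The closest earlier work is that of Audet [1], who showed by examples that the rationality assumptions cannot be dropped from the general theory of pattern search. Our result differs in two respects. First, his examples exploit the freedom that the general framework leaves to the designer of a method, while we treat one fixed algorithm and choose only the function. Second, we decide every pair of factors. In particular, the statement in [14] itself turns out to be false for rational pairs that are not grid pairs.

McKinnon's examples [12] for the Nelder–Mead method rely on a collapsing simplex, which cannot occur here. Our iterates circle a polygon, as do those in Powell's example [13] for coordinate descent. Choosing the iterates first and the function afterward is a familiar device; see [4]. Bounded walks with finitely many step lengths and a nowhere dense range were studied by Katznelson [9].

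## 3. Algorithm.

The algorithm maintains a nondegenerate simplex $\langle\mathbf v_0,\dots,\mathbf v_n\rangle$ in which the *pivot* $\mathbf v_0$ has the least function value. For $i=1,\dots,n$, put

$$\mathbf r_i=\mathbf v_0-(\mathbf v_i-\mathbf v_0),\qquad \mathbf e_i=\mathbf v_0-\mu(\mathbf v_i-\mathbf v_0),\qquad \mathbf c_i=\mathbf v_0+\theta(\mathbf v_i-\mathbf v_0).$$

One *pass* replaces $\mathbf v_1,\dots,\mathbf v_n$ as follows. If $\min f(\mathbf r_i)\ge f(\mathbf v_0)$, it takes the $\mathbf c_i$. Otherwise it takes the $\mathbf e_i$ if $\min f(\mathbf e_i)<\min f(\mathbf r_i)$, and the $\mathbf r_i$ if not. When some new vertex is strictly better than the pivot, a best one becomes the pivot and an *iteration* ends. We write $\mathbf v_0^k$ for the pivot after $k$ iterations and impose no stopping criterion.

Throughout, $f$ is continuously differentiable and $L(\mathbf v_0^0)=\{\mathbf x:f(\mathbf x)\le f(\mathbf v_0^0)\}$ is compact. A run *stalls* if no limit point of the pivots of its passes is stationary.

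On the real line, we describe the simplex $\langle x,x-s\rangle$ by the *state* $(x,s)$. A pass evaluates two points and has four possible outcomes, which we denote by letters.

| Letter | Points listed, in order | Records | New state |
|---|---|---|---|
| $\mathsf E$ | $x+s,\ x+\mu s$ | both | $(x+\mu s,\ \mu s)$ |
| $\mathsf R$ | $x+s,\ x+\mu s$ | the first | $(x+s,\ s)$ |
| $\mathsf C$ | $x+s,\ x-\theta s$ | the second | $(x-\theta s,\ -\theta s)$ |
| $\mathsf K$ | $x+s,\ x-\theta s$ | neither | $(x,\ \theta s)$ |

The *records* are the points that must improve on all earlier function values. A word in these letters, read from left to right, thus produces a list of points, some marked as records. We call the word *admissible* if no record equals a point listed before it. This property does not depend on the starting state, which is $(0,1)$ unless we say otherwise.

Put $\rho=1/\theta$ and $\kappa=\mu/(\mu-1)$. The letter $\mathsf E$ preserves $x-\kappa s$. From the state $(a+\kappa\omega,\omega)$, the word $\mathsf E^\infty$ lists the points $a+(\kappa+1)\mu^i\omega$ and $a+\kappa\mu^{i+1}\omega$, $i\ge0$, which move strictly monotonically away from $a$.

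## 4. Key lemmas.

We begin with the part of Torczon's analysis that holds for all real factors [14, Propositions 5.3 and 5.4].

**LEMMA 4.1.** *If a run stalls, then the edge lengths are bounded above and away from zero. Consequently there are infinitely many iterations, each with a bounded number of passes.*

*Proof.* All the simplices are similar, and after each iteration two vertices lie in $L(\mathbf v_0^0)$. This gives the upper bound. At a contraction, $f(\mathbf v_0\pm(\mathbf v_i-\mathbf v_0))\ge f(\mathbf v_0)$ for all $i$. If contractions occurred at sizes tending to zero, the mean value theorem would make a limit point of their pivots stationary. □

We will use two results from number theory. Any vanishing sum of nonzero numbers can be partitioned into *blocks*, that is, vanishing subsums with no vanishing proper nonempty subsum.

**THEOREM A** (unit equations; see [6, Theorem 1.1]). *Let $\Gamma\subset\mathbb C^*$ be a finitely generated group and let $r\ge2$. There is a finite set that contains the ratio of any two terms of any block of at most $r$ elements of $\Gamma$.*

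**THEOREM B** (linear forms in logarithms [3], [16]; see [5]). *Let $F$ be a number field with an absolute value $|\cdot|_v$, archimedean or not, and let $\gamma,\mu,\theta\in F^*$. There is a constant $C$ such that*

$$|1-\gamma\mu^i\theta^j|_v\ge(2+|i|+|j|)^{-C}\tag{1}$$

*for all integers $i,j$ for which the left side is nonzero.*

We say that $\mu$ and $\theta$ are *independent* if $\beta=\log\mu/\log\rho$ is irrational, and *dependent* otherwise.

**LEMMA 4.2.** *If $\mu$ and $\theta$ are independent, then $F=\mathbb Q(\mu,\theta)$ has an absolute value such that*

$$B_v:=\log|\mu|_v+\beta\log|\theta|_v>0$$

*and the conclusion of Theorem B holds for every $\gamma\in F^*$.*

*Proof.* Suppose first that $F$ is a number field. If $B_v$ vanished at every place, the distinct numbers $\mu^m\theta^{\lfloor\beta m\rfloor}$ would have bounded height, contrary to Northcott's theorem. By the product formula, some $B_v$ is therefore positive, and Theorem B applies.

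Otherwise $F$ is a function field in one variable over a subfield. At some place of this function field, $\mu$ or $\theta$ has nonzero order. There $B_v\ne0$, since $\beta$ is irrational. The product formula again gives a place with $B_v>0$.

At that place, consider for $r\ge1$ the subgroups $\{x:\operatorname{ord}_v(1-x)\ge r\}$ of the group generated by $\gamma,\mu,\theta$. Their successive quotients embed in the additive group of the residue field, which is torsion free. The rank thus drops at each strict inclusion, so the chain stabilizes, necessarily at $\{1\}$. Hence the nonzero values of the left side of (1) are bounded away from zero. □

A long string of failed contractions leaves rejected points on both sides of the pivot. If $\mathsf K^j$ ends at $(0,1)$, then its pivot and all the points it lists belong to

$$\mathcal O=\{0\}\cup\{\rho^i:i\ge1\}\cup\{-\rho^i:i\ge0\}.$$

The next lemma shows that the simplex can grow again without needing any of these points.

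Let a finite word $w$ end at $(a+\kappa\omega,\omega)$. Every point listed by $w\mathsf E^m$ has the form

$$a+c\mu^i,\qquad 0\le i\le m,\quad c\in\mathcal C,\tag{2}$$

where the finite set $\mathcal C$ does not depend on $m$. We call $w$ an *escape* if $a\ne0$ and $w\mathsf E^\infty$ is admissible with no record in $\mathcal O$.

**LEMMA 4.3.** *If $(\mu,\theta)$ is not a grid pair, there is an escape with $\omega<0$.*

*Proof.* We first find an escape with $\omega$ of either sign.

*Case 1. The factor $\mu$ is not an integer and, for $t=1$ or $t=\mu$, no integer multiple of $t$ has the form $\rho^i$ with $i\ge1$.*

Take $w=\mathsf C\mathsf R^{N-1}$ and $\omega=-\theta$ if $t=1$. Take $w=\mathsf E\mathsf R^{N-1}$ and $\omega=\mu$ if $t=\mu$. Apart from the first point $1$, the word $w$ lists the records $\omega,2\omega,\dots,N\omega$ and the nonrecords $(j+\mu)\omega$, $1\le j<N$. The next records are $(N+1)\omega$, $(N+\mu)\omega$, and points beyond. Hence $w\mathsf E^\infty$ is admissible, and the records of $w$ avoid $\mathcal O$. Also $a=(N-\kappa)\omega\neq0$ for large $N$.

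A later record lies in $\mathcal O$ only if $N=\kappa+y-z$, where $y=\rho^i/|\omega|$ and $z\in\{\kappa\mu^j,(\kappa+1)\mu^j\}$ for some $i,j\ge0$. We exclude this as in the study of arithmetic progressions of sums of units [8]. If both $N$ and $N+1$ have such a representation, then

$$y'-z'-y+z-1=0.$$

By Theorem A, the block containing $-1$ has bounded terms. For large $N$ it contains neither $y$ nor $y'$, so $z$ or $z'$ is bounded. Then $N$ lies within a fixed distance of the geometric progression $\rho^i/|\omega|$. If we choose $N$ large and far from this progression, either $N$ or $N+1$ gives an escape.

If Case 1 does not hold, then either $\mu$ is an integer, or $\rho^i$ and $\rho^j/\mu$ are integers for some $i,j\ge1$. In both events a positive power of $\mu$ is rational, and $\mu$ itself is rational if $\theta=\frac12$.

*Case 2. Case 1 fails and $\theta=\frac12$.*

Since $\mu$ is not a power of $2$, some odd prime $p$ has $|\mu|_p\ne1$. The records of $\mathsf E^\infty$ other than $1$ are

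$$\mu+\dots+\mu^{i-1}+c\mu^i,\qquad i\ge1,\quad c\in\{1,2\}.\tag{3}$$

They are positive and are not $p$-adic units. Thus the empty word, for which $a=-\kappa$, is an escape.

*Case 3. Case 1 fails and $\theta\ne\frac12$.*

Some power of $\mu$ is a rational number greater than $1$, so $\mathbb Q(\mu,\theta)$ has a nonarchimedean absolute value with $|\mu|_v<1$. If $|\rho|_v\ge1$, then (3) shows that the empty word is an escape.

If $|\rho|_v<1$, take $w=\mathsf{CC}$, for which $a=-\theta-(\kappa-1)\theta^2\ne0$. The nonrecords are $1$ and $-2\theta$. The records increase strictly. The first three are $-\theta$, $-\theta+\theta^2$, and $-\theta+2\theta^2$, which are nonzero and lie in $[-\theta,1)$. The others are $-\theta+\theta^2(1+z)$ with $z$ as in (3). Their absolute value at $v$ is $|\theta|_v^2$, which exceeds that of every nonrecord and every element of $\mathcal O$. So $w$ is an escape.

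*Conclusion.* If the escape $w$ has $\omega>0$, consider $\mathsf C\mathsf K^jw$ for large $j$. Its final step is negative, and $a$ is replaced by $-\theta(1+\theta^ja)\ne0$. The records after $-\theta$ are $-\theta(1+\theta^jg)$, where $g$ runs through the records of $w\mathsf E^\infty$. Since $w$ is an escape, we need only check that they avoid $\mathcal O\cup\{1\}$.

The numbers $g$ are bounded below, so $1+\theta^jg>0$. A failure would therefore give

$$1+\theta^ja+\theta^j(g-a)-\rho^i=0,\qquad i\ge1.$$

By (2) and Theorem A, the block containing $\theta^ja$ contains neither $1$ nor $-\rho^i$. This forces $g=0$, which is impossible because $0\in\mathcal O$. □

## 5. The smooth case.

We can now state the main result.

**THEOREM 5.1.** *Let $n\ge2$, and let $\mu>1$ and $\theta\in(0,1)$ be real numbers that do not form a grid pair. There are a function $f\in C^\infty(\mathbb R^n)$ with compact level sets and an initial simplex for which the algorithm performs infinitely many iterations and*

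$$\|\nabla f(\mathbf v_0^k)\|=1\qquad\text{for all }k\ge0.$$

**COROLLARY 5.2.** *Let $n\ge2$. The factors $\mu,\theta$ admit no stalling run if and only if they form a grid pair.*

The "if" part is Torczon's argument [14], [15]. For a grid pair, Lemma 4.1 leaves a stalling run only finitely many sizes, all rational multiples of the initial size. The pivots then lie in a bounded part of a translated lattice, contrary to strict descent.

Theorem 5.1 is proved in §6. Until the end of that section, fix a pair that is not a grid pair and an escape $w$ with $\omega<0$.

### 5.1. Walking on a line.

We construct words that move the pivot forward or backward and that may be combined in any order.

**PROPOSITION 5.3.** *There are positive numbers $\Lambda_-,\Lambda_+$ and a finite set of words, called stages, with the following properties.*

1. *Every stage ends in $\mathsf{EE}$, and every concatenation of stages is admissible.*
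2. *Either $\Lambda_-=\Lambda_+=1$, or $\Lambda_-<1<\Lambda_+$ and no nonempty product of these two numbers equals $1$.*
3. *For each $\Lambda\in\{\Lambda_-,\Lambda_+\}$, some stage ends at $(d,\Lambda)$ with $d<0$. We call it backward.*
4. *For each $\Lambda\in\{\Lambda_-,\Lambda_+\}$, some stage lists only points greater than $-1$ and ends at a state $(d,\Lambda)$ for which the record $d-\Lambda$ is positive and exceeds all records before it. We call it forward.*

*Proof.* A *dive* is a word $\mathsf K^jw\mathsf E^m$. It is admissible because $w$ is an escape. In a succession of dives starting at $(x_0,s_0)=(0,1)$, the $h$th ends at $(x_h,s_h)$, where

$$t_h=\theta^{j_h}s_{h-1},\qquad s_h=\omega\mu^{m_h}t_h,\qquad x_h=x_{h-1}+at_h+\kappa s_h.$$

The signs of the $s_h$ alternate. Dive $h$ lists points $x_{h-1}+pt_h$, where either $p=\pm\rho^i$ with $0\le i\le j_h$, or $p$ has the form (2) with $m=m_h$. At a record, $p$ has the form (2) and is nonzero.

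Each stage will consist of four dives whose exponents tend to infinity with an integer parameter $M$. Fix a small power $\delta$ of $\theta$. The stages will satisfy

$$|s_1|\le\delta,\qquad 1\le s_2\le\rho,\qquad \theta\le s_4\le\rho,$$

with $|s_3|\le\delta$ in a forward stage and $3\rho\le|s_3|=O(1)$ in a backward stage.

These conditions give the inequalities in properties 3 and 4. Indeed, $t_h\to0$ as $M\to\infty$, so $x_h=\kappa(s_1+\dots+s_h)+o(1)$. In particular, $x_4<0$ in a backward stage. Up to $o(1)$, the records of dive $h$ lie between $x_{h-1}$ and $x_h$, and its other points lie between $x_{h-1}-\theta s_{h-1}$ and $x_{h-1}+s_{h-1}$. In a forward stage, all points therefore exceed $-1$ once $\delta$ is small and $M$ is large. Its records before the final string of $\mathsf E$'s are at most $\kappa s_2+o(1)$, the later ones increase, and

$$x_4-s_4\ge\kappa s_2+(\kappa-1)\theta-2\kappa\delta-o(1).$$

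It remains to choose the exponents and prove admissibility. If a record of dive $l$ equals a point of dive $k<l$, then

$$pt_k=\sum_{h=k}^{l-1}(at_h+\kappa s_h)+gt_l,\tag{4}$$

where $g\ne0$ has the form (2). With $u'=(g-a)t_l$, we rewrite this as

$$u+[at_k]+\sum_{h=k}^{l-1}(\kappa s_h+at_{h+1})+u'=0.\tag{5}$$

If $p$ has the form (2), then $u=(a-p)t_k$ and the bracketed term is absent. Otherwise $u=-pt_k$ and it is present. All nonzero terms of (5) belong to a finitely generated group that does not depend on $M$. In each of two cases, we first bound $l-k$ independently of $M$ and then apply Theorem A.

*Case 1. The factors are independent.*

Take every $m_h=M$. Choose $j_1,\dots,j_4$ in turn so that:

- $|s_1|\in(\theta\delta,\delta]$ and $s_2\in[1,\rho)$;
- $|s_3|$ lies in $(\theta\delta,\delta]$ or in $[3\rho,3\rho^2)$;
- $s_4$ lies in $(\theta,1)$ or in $(1,\rho)$.

The possible values of $s_4$ belong to $\omega^4\mu^{4M}\theta^{\mathbb Z}$, which has exactly one element in each of the last two intervals. These elements are $\Lambda_-$ and $\Lambda_+$, and property 2 follows from independence. We obtain four stages, all with $j_h=\beta M+O(1)$.

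Use the absolute value from Lemma 4.2. Along any concatenation, both $|s_h|_v$ and $|t_h|_v$ grow by a factor $e^{B_vM+O(1)}$ from one dive to the next. We claim that the right side $\Sigma$ of (4) satisfies

$$|\Sigma|_v\ge e^{-o(M)}|t_l|_v,\tag{6}$$

uniformly in $k$, $l$, $g$, and the concatenation.

If $|\theta|_v>1$, the sum over $h$ in (4) is exponentially small in $M$ relative to $|t_l|_v$. Since $a,g\neq0$, (1) gives $|g|_v\ge e^{-o(M)}$, and (6) follows.

If $|\theta|_v\le1$, then $|\mu|_v>1$. With $j=j_l$, the quotient $\Sigma/s_{l-1}$ differs from $\kappa+\theta^jg$ by an exponentially small amount at $v$. As $|s_{l-1}|_v\ge|t_l|_v$, it suffices to show that $|\kappa+\theta^jg|_v\ge e^{-o(M)}$. Write $g=a+c\mu^i$.

- If $|\theta|_v<1$, then $\theta^ja$ is exponentially small. By independence, $\kappa+c\mu^i\theta^j\ne0$ for all large $j$ and all $i$, so (1) applies.
- If $|\theta|_v=1$, then $|g|_v\ge2|\kappa|_v$ except for finitely many values of $g$. For each of these, $\kappa+g\theta^j\ne0$ when $j$ is large, and again (1) applies.

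This proves (6). Since $|p|_v\le e^{O(M)}$, equation (4) now gives $(l-k)(B_vM+O(1))\le O(M)$. Thus $l-k$ is bounded.

Every term of (5) is a constant from a fixed finite set times a monomial in $\mu$ and $\theta$. The exponent of $\theta$ in $at_l$ and $u'$ exceeds that in every other term by at least $j_l$. By independence and Theorem A, for large $M$ neither of these two terms shares a block with any of the others. Hence $gt_l=at_l+u'=0$, a contradiction.

*Case 2. The factors are dependent.*

Write $\mu=\tau^\alpha$ and $\rho=\tau^{\alpha'}$ with coprime positive integers $\alpha,\alpha'$. Then $\tau$ is irrational, and so is at least one of $\mu,\rho$. Call that one $\xi$.

Every integer power of $\tau$ has the form $\mu^m\theta^j$ with $m,j\ge0$, so we can choose four dives with

$$(s_1,s_2,s_3,s_4)=(-\delta,1,-\delta,1).$$

Add $h\alpha M$ to $j_h$ and $h\alpha'M$ to $m_h$. The $s_h$ do not change, and $t_h$ becomes a fixed nonzero multiple of $T^h$, where $T=\theta^{\alpha M}$. This is the forward stage. Let $d$ be its displacement.

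The backward stage depends on an integer $i$, to be fixed independently of $M$. If $\xi=\mu$, move $i$ letters $\mathsf E$ from the fourth dive to the third. This multiplies $s_3$ and $t_4$ by $\xi^i$. If $\xi=\rho$, move $i$ letters $\mathsf K$ from the third dive to the fourth. This multiplies $s_3$ and $t_3$ by $\xi^i$. The displacement becomes $d+(\xi^i-1)Q$, where $Q$ is $\kappa s_3+at_4$ or $\kappa s_3+at_3$, respectively, computed in the forward stage. As $M\to\infty$, the numbers $d$ and $Q$ have nonzero limits $d_0$ and $Q_0$.

Choose a field embedding $\sigma:\mathbb Q(\mu,\theta)\to\mathbb C$ with $\sigma\xi\ne\xi$, and put $H=\max\{1,|\sigma T|^4\}$. Along a subsequence of $M$, the bounded pair $(\sigma d,\sigma Q)/H$ has a limit $(d',Q')\ne(0,0)$. There are three possibilities to check.

- If $|\sigma\theta|>1$, the term $at_4$ gives $d'\ne0$.
- If $|\sigma\theta|<1$, then $Q'=\sigma(\kappa s_3)\ne0$.
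- If $|\sigma\theta|=1$, then $\sigma Q$ does not converge, because $\sigma\theta$ is not a root of unity. It therefore has a nonzero limit point.

The numbers $1,\xi,\sigma\xi$ are distinct and nonzero. By the Vandermonde determinant,

$$d_0Q'\bigl((\sigma\xi)^i-1\bigr)-d'Q_0(\xi^i-1)\tag{7}$$

cannot vanish for three consecutive $i$. Fix $i$ so that (7) is nonzero and $\xi^i\delta\ge3\rho$.

A stage started at $(0,1)$ lists points of size $O(1)$. Their images under $\sigma$ have size $O(H)$, since the terms of a finite geometric progression are bounded in modulus by its end terms. Suppose that $N$ complete stages, $N'$ of them backward, separate the two equal points in (4). Then

$$Nd+N'(\xi^i-1)Q=O(1),\qquad N\frac{\sigma d}{H}+N'\bigl((\sigma\xi)^i-1\bigr)\frac{\sigma Q}{H}=O(1).$$

The matrix of this system converges to one with determinant (7). Thus $N$ is bounded, and so is $l-k$.

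In (5), give each term $\kappa s_h$ the level $0$. Give $at_h$ the level $1,2,3$, or $4$ according to the position of dive $h$ in its stage. A term of level $e$ has exact order $T^e$. By Theorem A, for large $M$ no block contains two different levels.

Terms of the same positive level have the same sign. Each positive level that occurs therefore needs one of $u,u'$ in its blocks, and so $l-k\le2$. The level-$0$ terms then have nonzero sum, since $|s_k|\ne|s_{k+1}|$, and they also need one of $u,u'$. It follows that $l=k+1$, the bracketed term is absent, and (5) splits into two pairs. Since $at_l+u'=gt_l\ne0$, we must have

$$u=-at_l,\qquad u'=-\kappa s_k.$$

The nonzero values of $|u/t_k|$ are bounded away from zero, so the first equation forces dive $k$ to be the last of its stage. Then $|s_k|=1$ and $|s_l|=\delta$. But for large $M$, the quantity $|g-a|$ is greatest at the last record of the dive, so $|u'|\le\kappa|s_l|<\kappa|s_k|$. This contradicts the second equation. □

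### 5.2. A technical result.

We next assemble stages into long walks that start at the left end of an interval and finish at their largest record.

**PROPOSITION 5.4.** *There are $\eta>0$ and admissible words $W_1,W_2,\dots$, ending at distinct states $(X_m,\Lambda_m)$ with $\Lambda_m\to1$, such that:*

1. *$W_m$ begins with $\mathsf E$, ends with $\mathsf E$ or $\mathsf R$, and has an odd number of letters other than $\mathsf K$;*
2. *all its points lie in $[\eta,1/\eta]$, and all its records except the last are at most $X_m-\eta$;*
3. *all its states $(x,s)$ satisfy $\eta\le|s|\le X_m/(4\mu)$.*

*Proof.* Begin with $\mathsf E$, which leads to $(\mu,\mu)$, and append $N$ stages by the following rule. At the state $(x,s)$, use the multiplier $\Lambda_+$ if $s<\mu$ and $\Lambda_-$ otherwise. Use a backward stage if $x>A$ and the stage is not among the last $r$. Use a forward stage otherwise. The constants $A$ and $r$ are chosen below. The word is admissible, being part of a concatenation of stages.

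At the ends of stages, $\log(s/\mu)$ is either always zero or follows the orbit of $0$ under a rotation of the circle $[\log\Lambda_-,\log\Lambda_+)$. Hence all steps are bounded above and away from zero, independently of $N,A,r$. Moreover, the final step tends to $\mu$ along some sequence $N\to\infty$.

Choose $A$ so large that a backward stage started at $x>A$ lists only points greater than $1$ and ends with $x\ge s$. The inequality $x\ge s$ holds at $(\mu,\mu)$, and forward stages preserve it. Property 4 of Proposition 5.3 then bounds all listed points below by a positive constant.

Before the last $r$ stages, the points are bounded above by a constant $A'$ independent of $N$ and $r$. Each forward stage advances by at least a fixed amount. Choose $r$ so that the last stage starts beyond $A'$ and beyond $4\mu$ times the bound on the steps.

Now delete the final $\mathsf E$. The last remaining record exceeds all earlier ones by a fixed positive amount, again by property 4. If the number of letters other than $\mathsf K$ is even, append $\mathsf R$. Its record is the first record of the deleted $\mathsf E$, so admissibility is preserved. Properties 1–3 follow, and the final steps tend to $1$ along our sequence of $N$.

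If $\Lambda_-<\Lambda_+$, the final steps are distinct for distinct $N$. If $\Lambda_-=\Lambda_+$, the final pivot differs by one of two constants from the pivot after $N-r$ stages. The latter pivots are distinct, being records of one infinite admissible word. In either case we can select infinitely many distinct final states. □

## 6. Proof of nonconvergence.

We now prove Theorem 5.1, beginning with $n=2$.

*Proof.* Identify the plane with $\mathbb C$ and put $\zeta=e^{\pi i/3}$.

*The hexagon.* Pass to a subsequence of the $W_m$ along which $Y_m=X_m/\Lambda_m$ tends to some $Y>0$. We can arrange that $\lambda_m=\prod_{l>m}\Lambda_l^{-1}$ converges, and that the numbers

$$\epsilon_m=\lambda_mY_m-Y$$

are eventually nonzero and of one sign, with $\epsilon_{m+1}=o(\epsilon_m)$. Indeed, if $Y_m\ne Y$ infinitely often, choose the subsequence so that $Y_m-Y$ has one sign and

$$|Y_{m+1}-Y|+|\Lambda_{m+1}-1|=o(|Y_m-Y|).$$

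Then $\epsilon_m\sim Y_m-Y$. Otherwise $Y_m=Y$ and $\Lambda_m\ne1$ for large $m$, since the final states are distinct. Choose $\Lambda_m-1$ of one sign with $\Lambda_{m+1}-1=o(\Lambda_m-1)$. Then $\epsilon_m\sim Y(1-\Lambda_{m+1})$.

Let $V_0=0$ and $V_m=V_{m-1}+Y\zeta^m$. These are the vertices of a regular hexagon, repeated with period six. Put

$$P_m=V_m-\sum_{l>m}\epsilon_l\zeta^l,\qquad\text{so that}\qquad P_m-P_{m-1}=\lambda_{m-1}X_m\zeta^m.$$

*The intended run.* For $z,s\in\mathbb C$ and $e=\pm1$, let $(z,s,e)$ denote the triangle $\langle z,z-s,z-s\zeta^e\rangle$. We apply the four letters to its edge $\langle z,z-s\rangle$. With each listed point $z+bs$, the pass also evaluates the *side point* $z+bs\zeta^e$. Since $1-\zeta^e=\zeta^{-e}$, the letters $\mathsf E,\mathsf R,\mathsf C$ reverse the sign $e$, while $\mathsf K$ preserves it.

The $m$th *leg* applies $W_m$ to $(P_{m-1},\lambda_{m-1}\zeta^m,-1)$. By the parity condition, it ends at $(P_m,\lambda_m\zeta^m,+1)$. This is the same triangle as $(P_m,\lambda_m\zeta^{m+1},-1)$, so the legs fit together.

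Consider leg $m$ in the coordinate $\phi_m(z)=\zeta^{-m}(z-V_{m-1})$. In this coordinate the hexagon lies in the upper half-plane and has $[0,Y]$ as a side. Let $I_m=\phi_m^{-1}([\eta,Y])$. These are six disjoint compact segments. By Proposition 5.4, the following hold uniformly as $m\to\infty$.

- The records lie within $o(1)$ of $[\eta,Y]$.
- All listed points lie within $o(1)$ of $[\eta,1/\eta]$, which misses the other five segments.
- The side points of the first pass lie within $o(1)$ of $\zeta^{-1}$ and $\mu\zeta^{-1}$. The other side points lie within $o(1)$ of
$$\{x+b\zeta^{\pm1}:\ \eta\le x\le Y-\eta,\ b\in\mathbb R,\ \theta\eta\le|b|\le Y/4\}.$$

Every point in the last description lies either below the real axis or in the interior of the hexagon. The side points therefore stay away from all six segments.

Consequently we can choose smooth functions $\chi_1,\dots,\chi_6$ with values in $[0,1]$ and disjoint compact supports, each equal to $1$ near its segment, with the following properties. For $m\ge m_0$, with indices taken modulo six, $\chi_m=1$ near each record of leg $m$. The listed points of leg $m$ avoid the other five supports, and its side points avoid all six.

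*The function.* On the line carrying leg $m$, the function $\operatorname{Im}\phi_m$ has the constant value

$$-\sum_{l>m}\epsilon_l\sin\frac{(l-m)\pi}{3}\ \sim\ -\frac{\sqrt3}{2}\,\epsilon_{m+1}.$$

Put $\psi_m=\pm\operatorname{Im}\phi_m$, with one sign for all $m$, chosen so that the value $h_m$ of $\psi_m$ on that line is eventually positive. After increasing $m_0$, we have $1>h_m>h_{m+1}$ for $m\ge m_0$, and $h_m\to0$. Discard the legs before $m_0$ and define

$$f_0(z)=\sum_{l=1}^6\chi_l(z)\psi_l(z)+\Bigl(1-\sum_{l=1}^6\chi_l(z)\Bigr)(1+|z|^2).$$

In leg $m$ we have $f_0=h_m$ at the records, $f_0\ge h_m$ at all listed points, and $f_0\ge1$ at the side points.

It remains to break the ties within each leg. The only points evaluated in the support of $\chi_m$ are listed points of legs $l\equiv m\pmod6$, and there $\psi_m=h_l$. Thus each record of leg $m$ is isolated among all evaluated points and is evaluated in no other leg. Choose a smooth function $b_m$ that equals $j$ near the $j$th record of leg $m$, for each $j$. Let its support be a union of small closed discs about these records that contain no other evaluated point.

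Take $\gamma_m>0$ so small that $\|\gamma_mb_m\|_{C^m}\le2^{-m}$ and $\gamma_m\max|b_m|<h_m-h_{m+1}$. Then

$$f=f_0-\sum_{m\ge m_0}\gamma_mb_m$$

is $C^\infty$ and equals $1+|z|^2$ outside a compact set. At each record of leg $m$, $\nabla f=\nabla\psi_m$, a unit vector.

*The actual run.* The values of $f$ decrease strictly along the entire sequence of records, and every side point is worse than every record. By admissibility, a nonrecord of leg $m$ either equals an earlier record of that leg or has value at least $h_m$. Since each leg begins with $\mathsf E$, in neither event does it improve on the latest record.

Start the algorithm from the final triangle of leg $m_0$, whose best vertex is $P_{m_0}$. By induction, each pass has the outcome prescribed by its letter. All pivots are records, which proves the theorem for $n=2$.

*Higher dimensions.* Use $f(z)+C\|\mathbf y\|^2$ on $\mathbb C\times\mathbb R^{n-2}$. Place the initial triangle in the plane $\mathbf y=0$ and add the vertices $(P_{m_0},\mathbf u_j)$, where the $\mathbf u_j$ are the coordinate vectors. The sizes in the planar run are bounded away from zero. As long as that run is followed, so is $\|\mathbf y\|$ at the trial points coming from the added vertices. For large $C$, these points and the added vertices have values at least $1$, and the run is unchanged. □

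The algorithm commutes with invertible affine maps. A stalling run therefore exists from any prescribed initial simplex.

## 7. The quasiconvex case.

The function constructed above oscillates along each leg. We now show that no example has convex level sets, and that two dimensions are needed.

**THEOREM 7.1.** *Let $\mu>1$ and $\theta\in(0,1)$ be arbitrary real numbers. Assume that $f$ is continuously differentiable and $L(\mathbf v_0^0)$ is compact. If $f$ is quasiconvex, or if $n=1$, then the run does not stall.*

*Proof.* Suppose that it stalls, and let $S_0$ be the initial simplex. After $k$ iterations the simplex is $g_k(S_0)$, where $g_k$ has the form $\mathbf x\mapsto\lambda\mathbf x+\mathbf b$, and $\mathbf v_0^k=g_k(\mathbf p_k)$ for a vertex $\mathbf p_k$ of $S_0$. By Lemma 4.1, the $g_k$ lie in a compact set of invertible maps, and $g_k^{-1}g_{k+1}$ takes only finitely many values.

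*Case 1. The function is quasiconvex.*

Birkhoff's theorem [7] states that a continuous self-map of a nonempty compact metric space has a recurrent point. Apply it to the shift on the closure of the set of shifts of $(g_k,\mathbf p_k)_{k\ge0}$. Let $(\bar g_k,\bar{\mathbf p}_k)_{k\ge0}$ be a recurrent point, and put $\mathbf y_k=\bar g_k(\bar{\mathbf p}_k)$.

The data $\mathbf p_k$ and $g_k^{-1}g_{k+1}$ range over finite sets, so nearby sequences agree exactly in these data on long initial segments. This has two consequences. First, every finite segment of $(\mathbf y_k)$ is an invertible affine image of consecutive best vertices. Quasiconvexity and strict descent give

$$\mathbf y_k\notin\operatorname{conv}\{\mathbf y_l:l>k\}.\tag{8}$$

Second, there are $q_i\to\infty$, positive $\lambda_i\to1$, and $\mathbf b_i\to0$ with $\mathbf y_{k+q_i}=\lambda_i\mathbf y_k+\mathbf b_i$ for $k\le i$. In $\mathbb R^{n+1}$, put $\hat{\mathbf y}_k=(\mathbf y_k,1)$ and $\mathbf u_i=(\mathbf b_i,1-\lambda_i)/\lambda_i$. Then $\mathbf u_i\to0$ and

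$$\hat{\mathbf y}_k+\mathbf u_i=\hat{\mathbf y}_{k+q_i}/\lambda_i\qquad(k\le i).\tag{9}$$

The span of $\{\mathbf u_i:i\ge i_0\}$ is the same subspace $W$ for all large $i_0$. We work in the affine space $\hat{\mathbf y}_0+W$. Let $\mathcal Y$ be the set of its points of the form $t\hat{\mathbf y}_k$ with $t>0$. By (9), if $\mathbf z=t\hat{\mathbf y}_k\in\mathcal Y$, then $\mathbf z+t\mathbf u_i\in\mathcal Y$ for all large $i$. Hence $\operatorname{conv}\mathcal Y$ has nonempty interior $U$. Moreover, for each $k$, the points of $\mathcal Y$ with index greater than $k$ are dense in $\mathcal Y$, so their convex hull contains $U$. By (8), $U$ misses $\mathcal Y$.

Let $Z$ be a maximal subspace of $W$ such that $U'=U+Z$ misses $\mathcal Y$. Then $U'$ is open and convex, $\mathcal Y\subset\partial U'$, and $Z\ne W$. Infinitely many $\mathbf u_i$ therefore have a nonzero component $\epsilon_i\mathbf d_i$ orthogonal to $Z$, with $\|\mathbf d_i\|=1$ and $\epsilon_i\to0$. Along a subsequence, $\mathbf d_i\to\mathbf d$.

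By maximality, $\mathbf z+\alpha\mathbf d\in U'$ for some $\mathbf z=t\hat{\mathbf y}_k\in\mathcal Y$ and some $\alpha\ne0$. For large $i$, the point $\mathbf z+\alpha\mathbf d_i$ also lies in $U'$. The distinct points $\mathbf z$ and $\mathbf z+t\epsilon_i\mathbf d_i$ both lie on $\partial U'$, and they lie on the same ray from $\mathbf z+\alpha\mathbf d_i$. This is impossible, because a ray from an interior point of a convex set meets the boundary at most once.

*Case 2. The dimension is one.*

The limit points of $(v_0^k)$ form a compact set on which $f$ is constant and $f'\ne0$, so there are finitely many. Let $\bar v^k$ be a limit point nearest to $v_0^k$. Put $d_k=v_0^{k+1}-v_0^k$ and $\bar d_k=\bar v^{k+1}-\bar v^k$. Since $|d_k|$ is an edge length, it is bounded away from zero, and $d_k/\bar d_k\to1$.

The quotient of consecutive terms of this last sequence takes finitely many values, so it is eventually $1$. Thus $d_k=\bar d_k$ for large $k$. Then $v_0^k-\bar v^k$ is eventually constant, hence zero, contrary to strict descent. □

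For convex $f$, it follows that the function values at the pivots tend to the minimum. For strictly convex $f$, the pivots tend to the minimizer. Thus [14, Corollary 5.2] holds for all real factors.

## 8. Conclusions.

For general smooth functions of two or more variables, the multidirectional search algorithm is guaranteed to have a stationary limit point exactly when its factors produce a grid. The pairs $(2,\frac12)$, $(4,\frac12)$, and $(\frac32,\frac23)$ carry this guarantee. The pairs $(3,\frac12)$ and $(2,\frac13)$ do not, nor does the golden ratio with its reciprocal. The rationality hypothesis behind Theorems 5.1 and 7.1 of [14] must therefore be strengthened to that of [15], and no weaker condition on the factors will do.

These are worst-case statements in exact arithmetic. The examples depend on very small decreases, and we make no claim that they are typical. On quasiconvex functions, simple decrease alone controls the step length, and the factors may be chosen freely.
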